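# Mixed Integer Representability under an Integrality Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which sets can be formulated, and with how many integer variables, when constraints hold exactly but any value within $\varepsilon$ of an integer is accepted as integral. We first consider a class of sets that includes all subsets of $\mathbb Z^n$ and all finite unions of rational mixed integer polyhedra. Such a set has a mixed integer convex formulation whose error vanishes with $\varepsilon$ if and only if it has a rational mixed integer linear formulation. We then determine the least number of integer variables that formulate a fixed rational mixed integer polyhedron with error $\delta$. As $\varepsilon\to0$ and $\log\delta/\log\varepsilon\to\infty$, it is $(\min\{d,r+2\}+o(1))\log\delta/\log\varepsilon$. Here $d$ is the dimension of the convex hull of the feasible integer assignments, and $r$ is the dimension of its recession cone. The factor is thus at most 2 for a mixed 0-1 problem, however many 0-1 variables it has. For $\varepsilon\le1/4$ we achieve the factor 2 with a formulation of polynomial size.

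## 1 Introduction

A mixed integer formulation is written for variables that are exactly integer, but it is solved by software that settles for less. A typical solver accepts any value within about $10^{-5}$ of an integer. The constraint $x\le10^9y$ then allows $x=10^4$ while $y$ counts as zero. This is known as trickle flow, and the usual advice is to tighten the bound or the tolerance, or to switch to indicator constraints [4]. Such errors have been studied as a property of solvers [5]. We ask instead how much error is forced by the set being modeled, no matter how it is formulated.

The natural starting point is representability theory. Jeroslow [9] showed that linear formulations with 0-1 variables describe exactly the finite unions of polyhedra with a common recession cone. Jeroslow and Lowe [10] characterized the sets that have rational linear formulations with general integer variables. Hooker [7] extended Jeroslow's theorem to unions of mixed integer polyhedra, and proposed that modeling rests on two different ideas, disjunction and counting. His account uses two standard conventions: data are rational, and bounded integer variables are interchangeable with 0-1 variables.

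In exact arithmetic the first convention is a real restriction and the second is harmless. Irrational coefficients [13] or convex constraints [11] allow one to drop the recession cone condition altogether. They also produce sets of integers with no periodic structure, which led Lubin, Vielma and Zadik [11, 12] to impose a rationality condition on convex formulations. Xu, Wei and Yu [15] recently removed that condition for compact sets and certain unbounded ones. All of this work assumes exact integrality.

We find that a tolerance reverses the status of the two conventions. Define the *error* of a formulation as the largest distance from an accepted solution to the feasible set, and call the formulation *stable* if its error vanishes with the tolerance. Theorem 4 covers every subset of $\mathbb Z^n$ and every finite union of rational mixed integer polyhedra. It states that such a set has a stable formulation, with arbitrary convex constraints and arbitrary real data, if and only if it has a rational linear one. For these sets, every device that escapes the Jeroslow–Lowe theorem fails at every positive tolerance.

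On the other hand, general integer variables can no longer be replaced by 0-1 variables. With 0-1 variables alone, the error for a closed nonconvex set is at least a fixed multiple of the tolerance $\varepsilon$. With general integer variables and $\varepsilon<1/3$, the error for a rational mixed integer polyhedron can be reduced to any $\delta>0$. Theorem 7 determines the cost. Up to additive constants that depend on the set, the least number of integer variables lies between
$$c\,\frac{\log(1/\delta)}{\log(1/\varepsilon)}\qquad\text{and}\qquad c\,\frac{\log(1/\delta)}{\log(\lceil1/\varepsilon\rceil-2)},$$
where $c=\min\{d,r+2\}$, with $d$ and $r$ as in the abstract.

One might expect each 0-1 variable to need its own protection, so that $m$ of them would give $c=m$. In fact they can all be protected at the price of two. Theorem 10 does this for $\varepsilon\le1/4$ with a formulation of polynomial size and an overhead of $O(m)$ integer variables. We know of no earlier characterization or lower bound of these kinds.

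We model only the integrality tolerance. An absolute tolerance on a constraint can be tightened by scaling the constraint, whereas an integer variable cannot be rescaled. Our negative results remain true if constraints have tolerances as well. Our constructions assume exact constraints and use variables that take large values.

What follows is divided into two parts. The first relates the error of a formulation to its tightness, illustrates this with a fixed charge, and proves the representability theorem. The second counts integer variables, gives the polynomial construction, and applies the results to facility location.

## 2 Stable Formulations

We begin with a definition of formulation that is broad enough to include nonlinear constraints and irrational data. Throughout, $|x|$ is the maximum norm, distances are measured in this norm, and $\|z\|$ is the distance from $z$ to the nearest integer vector. The sets to be formulated are nonempty, and $0<\varepsilon<1/2$.

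### 2.1 Tolerance and Error

A *formulation* of $S\subset\mathbb R^n$ with $k$ integer variables is a convex set $Q\subset\mathbb R^n\times\mathbb R^k$ for which
$$S=\{x\mid (x,z)\in Q\text{ for some }z\in\mathbb Z^k\}.$$
Continuous auxiliary variables are regarded as projected out, and $Q$ need not be closed. An original variable that is declared integer is copied into $z$ and counted in $k$. The formulation is *rational linear* if $Q$ is a rational polyhedron. For each $p\in S$ we fix a *lift* $\hat p=(p,z(p))\in Q$ with $z(p)\in\mathbb Z^k$.

An *$\varepsilon$-solution* is a point $(x,z)\in Q$ with $\|z\|\le\varepsilon$. The *error* at tolerance $\varepsilon$ is
$$e(\varepsilon)=\sup\{\operatorname{dist}(x,S)\mid (x,z)\text{ is an }\varepsilon\text{-solution}\}.$$
The formulation is *stable* if $e(\varepsilon)\to0$ as $\varepsilon\to0$.

We use two classical theorems; see [14]. Hoffman's theorem [6] states that if $Ax\ge b$ is feasible, then the distance from any point to its solution set is at most the largest constraint violation times a constant depending only on $A$. Dirichlet's theorem states that for each dimension $k$ and each $\kappa>0$ there is an $N$ such that every $\alpha\in\mathbb R^k$ satisfies $\|j\alpha\|\le\kappa$ for some $j\in\{1,\dots,N\}$.

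**Lemma 1** *Every rational linear formulation is stable. In fact there is an $H>2$ such that $e(\varepsilon)\le H\varepsilon$ whenever $\varepsilon\le1/H$.*

*Proof.* Let $Q=\{(x,z)\mid Ax+Dz\ge b\}$. Its projection onto $z$ is described by finitely many inequalities with integer data. An integer point that violates one of them does so by at least 1, and therefore lies at least some fixed positive distance from the projection. So for small $\varepsilon$, the rounding $\bar z$ of any $\varepsilon$-solution $(x,z)$ belongs to the projection. The system $Ax'\ge b-D\bar z$ is then feasible, and $x$ violates it by $O(\varepsilon)$. Hoffman's theorem completes the proof. $\square$

Standard estimates [14, Chapter 10] bound $\log H$ by a polynomial in the encoding length of the formulation.

Our lower bounds use the following familiar form of the pigeonhole principle.

**Lemma 2** *Let $\Omega\subset\mathbb R^c$ be compact and $\Phi:\mathbb R^c\to\mathbb R^k$ linear. There is a compact $\Omega'\subset\Omega$ with $\operatorname{vol}\Omega'\ge\varepsilon^k\operatorname{vol}\Omega$ such that $\|\Phi(t-t')\|\le\varepsilon$ for all $t,t'\in\Omega'$.*

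*Proof.* Choose $\theta$ uniformly from $[0,1]^k$, and consider the points $t\in\Omega$ with $\Phi(t)\in\theta+[0,\varepsilon]^k+\mathbb Z^k$. Each point qualifies with probability $\varepsilon^k$, so some $\theta$ gives a set of the required volume. $\square$

The *gap* of a formulation is $\Gamma=\sup\{\operatorname{dist}(x,S)\mid(x,z)\in Q\}$. It is at least the largest distance from a point of $\operatorname{conv}S$ to $S$.

**Theorem 3** *Every formulation of a closed set with $k$ integer variables satisfies $e(\varepsilon)\ge\varepsilon^k\Gamma$. If all integer variables are 0-1, so that $Q\subset\mathbb R^n\times[0,1]^k$, then $e(\varepsilon)\ge\varepsilon\Gamma$.*

*Proof.* Take $(x,z)\in Q$ and a point $p\in S$ nearest to $x$. For $t\in[0,1]$, the point $\hat p+t((x,z)-\hat p)$ lies in $Q$. By the triangle inequality, its $x$-part is at distance at least $t\operatorname{dist}(x,S)$ from $S$. It is an $\varepsilon$-solution when $\|t(z-z(p))\|\le\varepsilon$. Lemma 2 with $\Omega=[0,1]$ shows that this holds for $t=\max\Omega'-\min\Omega'\ge\varepsilon^k$. In the 0-1 case it holds for $t=\varepsilon$. $\square$

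For example, a closed nonconvex cone, such as the set $x_1x_2=0$ with $x\ge0$, has infinite gap. Every formulation of it therefore has infinite error at every tolerance.

### 2.2 Example: Fixed Charge

Let $y$ indicate whether a fixed charge is paid, and let $x$ be the quantity produced. With capacity $U$, the feasible set is
$$\{(x,y)\mid y\in\{0,1\},\ 0\le x\le Uy\}.$$
Consider any formulation in which $y$ is one of $k$ integer variables. Move a fraction $t$ of the way from the lift of $(0,0)$ to the lift of $(U,1)$. If all integer variables are 0-1, then $t=\varepsilon$ gives an accepted solution that produces $\varepsilon U$ while $y$ counts as zero. Convex hull formulations are no better in this respect than big-M formulations.

In general, apply Lemma 2 with $\Omega=[0,\varepsilon]$ to the other $k-1$ integer variables. It gives an accepted solution with $\varepsilon^k\le t\le\varepsilon$. Thus a trickle flow of $\varepsilon^kU$ is unavoidable. Section 3.1 shows that this bound is nearly attained.

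Without a capacity, the feasible set is $\{(0,0)\}\cup\{(x,1)\mid x\ge0\}$, which has no rational linear formulation. It does have the conic formulation [11]
$$x^2\le yu,\qquad x,u\ge0,\qquad y\in\{0,1\}.$$
It also has an irrational linear formulation, of a kind that goes back to Meyer [13]:
$$0\le x\le z_1,\qquad -y\le z_2-\sqrt2z_1\le y,\qquad y\in\{0,1\},\quad z\in\mathbb Z^2.$$
Both allow arbitrarily large $x$ when $y=\varepsilon$. We now show that every formulation of this set is unstable, and that the same is true much more generally.

### 2.3 Stable Representability

Jeroslow and Lowe [10] proved that $S\subset\mathbb R^n$ has a rational linear formulation if and only if
$$S=\bigcup_{i\in K}P_i+\operatorname{intcone}(V),\tag{1}$$
where $K$ is finite, the $P_i$ are rational polytopes, and $V\subset\mathbb Z^n$ is finite. Here $\operatorname{intcone}(V)$ is the set of nonnegative integer combinations of $V$.

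Any convex set is its own stable formulation, so stability can imply (1) only for sets that are locally polyhedral. The *patterns* of $S$ are the sets $(S-v)\cap[0,1]^n$ for $v\in\mathbb Z^n$. We call $S$ *cellular* if it has finitely many distinct patterns and each is a finite, possibly empty, union of rational polytopes. A cellular set is closed. The definition says nothing about how the patterns are arranged.

Every subset of $\mathbb Z^n$ is cellular, as is every set of the form (1). So is every finite union of *rational mixed integer polyhedra*, which are rational polyhedra with some coordinates restricted to be integer. Their recession cones need not agree. To see this, note that an inequality $ax\ge b$ with integer $a$ becomes $ax\ge b-av$ in a pattern, and only finitely many of these inequalities cut the unit cube.

**Theorem 4** *For a cellular set $S\subset\mathbb R^n$, the following are equivalent:*

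*(i) $S$ has a stable formulation;*

*(ii) $S$ has a rational linear formulation;*

*(iii) $S$ has the form (1).*

*If they fail, there is a $\rho>0$ such that every formulation of $S$ has $e(\varepsilon)\ge\rho$ for every $\varepsilon>0$. When $S\subset\mathbb Z^n$ one can take $\rho=1$.*

*Proof.* To pass from (iii) to (ii), use the convex hull formulation of a union of polytopes [1, 9] and one integer multiplier for each element of $V$. Lemma 1 shows that (ii) implies (i). It remains to define $\rho$ and to derive (iii) from any formulation with $e(\varepsilon)<\rho$ for some $\varepsilon$.

We first reduce $S$ to a discrete set. Choose finitely many rational hyperplanes such that the unit cube, and every polytope used in a pattern, is an intersection of closed halfspaces bounded by them. They partition the cube into finitely many relatively open cells. Each pattern is a closed union of cells. For each cell $\sigma$ that lies in some pattern, choose $c_\sigma\in\sigma$, and call the points $c_\sigma+v$ with $v\in\mathbb Z^n$ the *test points of type $\sigma$*. Then
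$$S=\bigcup\{\operatorname{cl}\sigma+v\mid c_\sigma+v\in S\}.\tag{2}$$
The number $\min\{1,\operatorname{dist}(c_\sigma+v,S)\}$ depends only on $\sigma$ and the patterns at the $3^n$ integer points within distance 1 of $v$. It therefore takes finitely many values. Let $\rho$ be the smallest positive one, or 1 if there is none. A test point at distance less than $\rho$ from $S$ belongs to $S$. If $S\subset\mathbb Z^n$, the test points are integer and $\rho=1$.

Now suppose $e(\varepsilon)<\rho$. By decreasing $\varepsilon$ we may assume $e(\varepsilon)+\varepsilon<\rho$. Let $N$ be the bound in Dirichlet's theorem for dimension $n+k$ and accuracy $\varepsilon/2$. For each $q\in S$ with $|q|\ge N$, apply the theorem to $\hat q/|q|$. We obtain $j\in\{1,\dots,N\}$ and $v(q)\in\mathbb Z^n$ such that $\lambda=j/|q|\in(0,1]$ satisfies
$$|\lambda q-v(q)|\le\varepsilon/2,\qquad\|\lambda z(q)\|\le\varepsilon/2.$$
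Since $|\lambda q|\le N$, the vectors $v(q)$ take finitely many values. Also
$$|q-v(q)|\le|q|-j+\varepsilon/2\le|q|-3/4.\tag{3}$$

Fix $p\in S$. If $|q|$ is large enough in terms of $p$, then $\lambda|\hat p|\le\varepsilon/2$. The step $\lambda(\hat q-\hat p)$ then has its $x$-part within $\varepsilon$ of $v(q)$ and its $z$-part within $\varepsilon$ of $\mathbb Z^k$. We can take this step from either end of the segment between $\hat p$ and $\hat q$. By convexity, both $\hat p+\lambda(\hat q-\hat p)$ and $\hat q-\lambda(\hat q-\hat p)$ are $\varepsilon$-solutions. Hence
$$\operatorname{dist}(p+v(q),S)<\rho\quad\text{and}\quad\operatorname{dist}(q-v(q),S)<\rho.\tag{4}$$

Let $V$ be the set of values that $v(q)$ takes for arbitrarily large $|q|$; it is empty if $S$ is bounded. By the first part of (4), adding an element of $V$ to a test point in $S$ gives a test point of the same type in $S$.

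Next use the second part of (4) with one fixed $p$. There is an $R$ such that every test point $q\in S$ with $|q|\ge R$ satisfies $v(q)\in V$ and $q-v(q)\in S$. By (3), repeated subtraction reaches a test point of the same type in $S$ with norm less than $R$. There are finitely many such points. In view of (2), $S$ has the form (1), where the polytopes are the sets $\operatorname{cl}\sigma+v$ with $c_\sigma+v\in S$ and $|c_\sigma+v|<R$. $\square$

The theorem applies to the uncapacitated fixed charge. It also applies to the irregular examples in [12], such as the integer points of the second-order cone in $\mathbb R^3$, or an infinite representable set of integers with no infinite arithmetic progression. None of these has a stable formulation.

There is also a consequence for formulations of arbitrary sets. A common remedy for an almost integral solution is to round the integer variables and solve again for the others. This can be relied on only when the feasible assignments are those of a rational linear model.

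**Corollary 5** *Let $Q$ be any formulation, and let $I$ be the set of integer vectors in its projection onto $z$. Suppose that for some $\varepsilon>0$ the $z$-part of every $\varepsilon$-solution rounds to a point of $I$. Then $\operatorname{conv}I$ is a rational polyhedron, and $I$ is its set of integer points.*

*Proof.* Let $Q_z$ be the projection. Then $\{(z,z)\mid z\in Q_z\}$ is a stable formulation of $I$. By Theorem 4, $I=F+\operatorname{intcone}(V)$ with $F,V\subset\mathbb Z^k$ finite. So $\operatorname{conv}I=\operatorname{conv}F+\operatorname{cone}V$. This polyhedron lies in $Q_z$, and its integer points therefore lie in $I$. $\square$

## 3 Accurate Formulations

Stability is a statement about vanishing tolerances, but in practice the tolerance is given. We therefore ask for the least number $k_S(\varepsilon,\delta)$ of integer variables in a formulation of $S$ with $e(\varepsilon)\le\delta$.

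Tolerances of $1/3$ or more can be set aside. If $S$ is closed and nonconvex, it contains points $p,q$ whose open segment misses $S$. In every formulation, $(2\hat p+\hat q)/3$ is a $1/3$-solution, so the error cannot be made small. From now on let
$$\varepsilon<1/3,\qquad B=\lceil1/\varepsilon\rceil-2.$$
Then $B\ge2$ and $(B+1)\varepsilon<1$.

### 3.1 Cascades

Splitting a large coefficient over a chain of intermediate variables is a folklore device. When these variables are integer, it works for the following reason.

**Lemma 6** *Let $\bar\varphi,\bar\gamma$ and $\beta\ge1$ be integers. Suppose $|\varphi-\bar\varphi|\le\varepsilon$ and $|\gamma-\bar\gamma|\le\theta$, where $(\beta+1)\varepsilon+\theta<1$. If $\|\beta\varphi+\gamma\|\le\varepsilon$, then $\beta\varphi+\gamma$ is within $\varepsilon$ of $\beta\bar\varphi+\bar\gamma$.*

*Proof.* It is within $\beta\varepsilon+\theta<1-\varepsilon$ of that integer, and so is more than $\varepsilon$ from every other. $\square$

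Let $\varphi$ be a linear expression that is integer in every exact solution. A *cascade of length $L$* on $\varphi$ consists of integer variables
$$z_1=\varphi,\qquad z_{l+1}=Bz_l,\quad l=1,\dots,L-1.$$
It removes no exact solution. In an $\varepsilon$-solution, let $\bar\varphi$ be the integer nearest to $\varphi$. Lemma 6 with $\gamma=0$ shows inductively that $z_l$ is within $\varepsilon$ of $B^{l-1}\bar\varphi$. Hence
$$\|\varphi\|\le\varepsilon B^{1-L}<B^{-L}.\tag{5}$$
In Section 2.2, a cascade of length $k$ on $y$ limits the trickle flow to $\varepsilon B^{1-k}U$, against the lower bound $\varepsilon^kU$.

### 3.2 The Number of Integer Variables

A cascade on every integer variable makes any rational linear formulation as accurate as desired. The next theorem determines how many cascades are really needed, and shows that for small tolerances no convex formulation does appreciably better.

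Let $I\subset\mathbb Z^p$ have a rational linear formulation, so that $I=F+\operatorname{intcone}(V)$ with $F,V\subset\mathbb Z^p$ finite. Let $d$ be the dimension of $\operatorname{conv}I$, and let $r=\dim\operatorname{span}V$ be the dimension of its recession cone. We consider sets
$$S=\{(x,w)\in P\mid w\in I\},\tag{6}$$
where $P\subset\mathbb R^{n+p}$ is a rational polyhedron whose projection onto $w$ contains $I$. These include $I$ itself. They also include every rational mixed integer polyhedron, with $I$ its set of feasible integer assignments.

**Theorem 7** *Let $S$ have the form (6), and let $c=\min\{d,r+2\}$. There is a constant $C$, depending only on $S$, such that for all $0<\varepsilon<1/3$ and $0<\delta<1$,*
$$c\,\frac{\log(1/\delta)}{\log(1/\varepsilon)}-C\ \le\ k_S(\varepsilon,\delta)\ \le\ c\,\frac{\log(1/\delta)}{\log B}+C.$$
*The upper bound is achieved by a rational linear formulation.*

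*Proof.* If $c=0$, then $S$ is a rational polyhedron and needs no integer variables. So assume $c\ge1$.

For the upper bound we label the points $f^1,\dots,f^M$ of $F$ by points on a parabola, an encoding used by Huchette and Vielma [8] for branching. Start with
$$
\begin{aligned}
&(x,w)\in P,\qquad w=\sum_iy_if^i+\sum_{v\in V}\mu_vv,\qquad \sum_iy_i=1,\qquad y,\mu\ge0,\\
&a=\sum_i i\,y_i,\qquad b=\sum_i i^2y_i.
\end{aligned}
$$
Put a cascade of length $L_0$ on each $y_i$ and each $\mu_v$. This is a formulation of $S$. In an $\varepsilon$-solution, $y$ and $\mu$ are within $2^{-L_0}$ of integer vectors. We fix $L_0$, depending only on $I$, so large that rounding them selects one index $\iota$ and a point $\bar w\in I$, with $(w,a,b)$ within $1/4$ of $(\bar w,\iota,\iota^2)$. By (5), a further cascade of length $L$ on any component of $(w,a,b)$ brings it within $B^{-L}$ of the corresponding value.

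If $c=d$, put such cascades on $d$ coordinates of $w$ that determine a point of the affine hull of $I$. Since $w$ lies in that hull, $|w-\bar w|=O(B^{-L})$.

Otherwise $c=r+2$. Put cascades on $a$, on $b$, and on $r$ coordinates of $w$ that determine a point of $\operatorname{span}V$. Then
$$1-y_\iota\le\sum_iy_i(i-\iota)^2=(b-\iota^2)-2\iota(a-\iota),\tag{7}$$
which is $O(B^{-L})$. So $w-\bar w$ is within $O(B^{-L})$ of $\operatorname{span}V$, and the other $r$ cascades again give $|w-\bar w|=O(B^{-L})$.

In both cases Hoffman's theorem puts $(x,w)$ within $C'B^{-L}$ of $S$, where $C'\ge1$ depends only on $S$. Taking $L=\lceil\log(C'/\delta)/\log B\rceil$ proves the upper bound.

For the lower bound, take any formulation with $k$ integer variables and $e(\varepsilon)\le\delta$. Projecting out $x$ gives a formulation $Q$ of $I$, in variables $(w,z)$, whose error is at most $\delta$. Let $s=c-r\in\{0,1,2\}$. Choose $v^1,\dots,v^r\in V$ and $p^0,\dots,p^s\in I$ so that the $c$ vectors $v^j$ and $p^l-p^0$ $(l\ge1)$ are linearly independent. This choice depends only on $I$.

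Fix $0<\kappa<\varepsilon/2$, and let $N$ be the Dirichlet bound for dimension $k$ and accuracy $\kappa$. Take a positive integer $T$ so large that
$$r(N+1)/T\le1/2\quad\text{and}\quad r(N+1)\,|\hat p^i-\hat p^0|/T\le\kappa\ \text{ for all }i.$$
Put $q^j=p^0+Tv^j\in I$ and $g^j=(\hat q^j-\hat p^0)/T$. The $w$-part of $g^j$ is the integer vector $v^j$. So there is an $h\in\{1,\dots,N\}$ with $\|h\sum_jg^j\|\le\kappa$. For $t=(\alpha,\beta)\in\mathbb R^r\times\mathbb R^s$, define
$$\Phi(t)=\sum_{j=1}^r\alpha_jg^j+\sum_{l=1}^s\beta_l(\hat p^l-\hat p^0),$$
and let $\Phi_w,\Phi_z$ be its two parts. We claim that
$$|t|\le1/8\ \text{ and }\ \|\Phi_z(t)\|\le\varepsilon-2\kappa\quad\Longrightarrow\quad\|\Phi_w(t)\|\le\delta+\kappa.\tag{8}$$

To see this, let $\beta_0=-\sum_{l\ge1}\beta_l$. There are at most three numbers $\beta_0,\dots,\beta_s$, so they cannot include both two positive and two negative ones. Since (8) is unchanged when $t$ is replaced by $-t$, we may assume that $\beta_l\ge0$ for all $l$ other than some index $i$. Consider
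$$\hat p^i+\sum_j\frac{h+\alpha_j}{T}(\hat q^j-\hat p^i)+\sum_{l\ne i}\beta_l(\hat p^l-\hat p^i).\tag{9}$$
The coefficients are nonnegative and sum to at most $1/2+1/4$, so this point lies in $Q$. It differs from $\hat p^i+h\sum_jg^j+\Phi(t)$ by $\sum_j(h+\alpha_j)(\hat p^0-\hat p^i)/T$, which has norm at most $\kappa$. Thus (9) is an $\varepsilon$-solution, and its $w$-part is within $\delta$ of $\mathbb Z^p$. Since $p^i+h\sum_jv^j$ is integer, (8) follows.

We now compare volumes. By Lemma 2 with $\Omega=[0,1/8]^c$, the points that satisfy the hypothesis of (8) fill a volume of at least $8^{-c}(\varepsilon-2\kappa)^k$. On the other hand, $\Phi_w$ is injective and depends only on $I$. Some $c$ of its coordinates form an invertible map, which sends the box $|t|\le1/8$ to a fixed bounded region. Hence
$$\operatorname{vol}\{t\mid|t|\le1/8,\ \|\Phi_w(t)\|\le\eta\}\le C_0\eta^c\quad\text{for all }\eta>0,$$
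with $C_0$ depending only on $I$. Letting $\kappa\to0$ gives
$$\varepsilon^k\le8^cC_0\,\delta^c,\tag{10}$$
and the lower bound follows on taking logarithms. $\square$

At $\varepsilon=10^{-5}$, the leading terms of the two bounds differ by less than two parts in a million.

The proof shows where the number 2 comes from. Two labels suffice because any number of alternatives can be placed at the vertices of a polygon. Two are needed because every direction in the plane of a triangle, or its opposite, points into the triangle from some vertex.

### 3.3 Multiple Disjunctions

The construction in Theorem 7 lists all the alternatives. For $m$ two-term disjunctions, it forms their product, which has $2^m$ terms. We now obtain the same factor with a formulation of polynomial size. In this section $\varepsilon\le1/4$.

We need a cascade that also assembles a number from its digits. Let $\varphi=\sum_{l=0}^h2^l\gamma_l$, where the *digits* $\gamma_l$ are linear expressions that are integer in exact solutions. They need not be 0-1. A *$(j,L)$-chain* for $\varphi$ consists of the integer variables
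$$z_h=\gamma_h,\qquad z_l=2z_{l+1}+\gamma_l,\quad l=h-1,\dots,0,$$
followed by $j$ integer variables that each double the previous one, and $L$ more that each multiply the previous one by $B$. It has $h+1+j+L$ variables.

Suppose that in an $\varepsilon$-solution each digit is within $1/8$ of an integer $\bar\gamma_l$, and let $\bar\varphi=\sum_l2^l\bar\gamma_l$. Since $3\varepsilon+1/8<1$, Lemma 6 applies at every step and gives
$$|\varphi-\bar\varphi|\le\varepsilon\,2^{-j}B^{-L}.\tag{11}$$

We first treat a single disjunction, using logarithmically many integer variables.

**Lemma 8** *For $N\ge2$ and $j\ge1$, the set of unit vectors in $\mathbb R^N$ has a rational linear formulation with $O(\log N+j)$ integer variables in which every $\varepsilon$-solution $\lambda$ satisfies $\lambda\ge0$, $\sum_i\lambda_i=1$ and $\max_i\lambda_i\ge1-2^{-j}$. It can be constructed in time polynomial in $N$ and $j$.*

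*Proof.* Index the coordinates by $0,\dots,N-1$, and impose $\lambda\ge0$ and $\sum_i\lambda_i=1$. Let $\ell=\lceil8\ln N\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $\exp(-\ell/8)\le1/N$ of $\{0,1\}^\ell$. The greedy construction of Gilbert and Varshamov therefore gives words $u^0,\dots,u^{N-1}$ at pairwise Hamming distance more than $\ell/4$. It takes polynomial time because $2^\ell$ is polynomial in $N$.

On each coordinate of $\sum_i\lambda_iu^i$, put a cascade of length 6 with multiplier 2 in place of $B$. In an $\varepsilon$-solution this vector is within $\varepsilon2^{-5}\le1/128$ of a 0-1 word $\bar u$. So the average Hamming distance from $u^i$ to $\bar u$, weighted by $\lambda$, is at most $\ell/128$. The words at distance $\ell/8$ or more have total weight at most $1/16$, and at most one word is closer. Hence $\lambda_\iota\ge15/16$ for some $\iota$.

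Now let $a=\sum_ii\lambda_i$ and $b=\sum_ii^2\lambda_i$. As their digits take the $\lambda$-averages of the binary digits of $i$ and of $i^2$. These are within $1/16$ of the binary digits of $\iota$ and $\iota^2$. Give each of $a$ and $b$ a $(j+\lceil\log_2N\rceil,0)$-chain. By (11), both $|a-\iota|$ and $|b-\iota^2|$ are at most $2^{-j}/(4N)$. As in (7), it follows that $1-\lambda_\iota\le2^{-j}$.

Each unit vector makes all the new variables integer. Conversely, $\sum_i\lambda_iu^i$ is integer only when $\lambda$ is a unit vector. $\square$

Next we need a compact substitute for (7), which involves one weight for every alternative. Introduce variables $X_{ij}=X_{ji}$ for distinct $i,j\in\{0,\dots,m\}$, where $m\ge2$. They stand for products $\tau_i\tau_j$ of signs, with $\tau_0=1$. Impose the triangle inequalities
$$\sigma_h\sigma_iX_{hi}+\sigma_h\sigma_jX_{hj}+\sigma_i\sigma_jX_{ij}\ge-1\tag{12}$$
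for all distinct $h,i,j$ and all $\sigma_h,\sigma_i,\sigma_j\in\{-1,1\}$. These hold for actual products, since a sum of three signs has square at least 1. With $\omega_j=2^{m-j}$, define two labels
$$a=\sum_{j=1}^m\omega_jX_{0j},\qquad b=\sum_{1\le j<i\le m}\omega_j\omega_iX_{ji}.\tag{13}$$
For actual products, $(a,b)$ runs through $2^m$ points of a parabola. The next lemma shows that the relaxation (12) is already strong enough for these labels to control every sign. The idea behind it is repeated folding, as in the approximations of Ben-Tal and Nemirovski [3] and the sawtooth formulation of the square [2].

**Lemma 9** *Let $X$ satisfy (12), and let $\tau$ be any sign vector with $\tau_0=1$. Let $\bar a,\bar b$ be the values of (13) at the products $\tau_i\tau_j$. Then the numbers $D_{ij}=1-\tau_i\tau_jX_{ij}$ are nonnegative, satisfy $D_{ij}\le D_{hi}+D_{hj}$, and obey*
$$\max_jD_{0j}\le(b-\bar b)-\bar a(a-\bar a).$$

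*Proof.* Taking $(\sigma_h,\sigma_i,\sigma_j)=(-\tau_h,\tau_i,\tau_j)$ in (12) gives the triangle inequality for $D$. Adding two such inequalities gives nonnegativity. For $j=0,\dots,m$, put
$$A_j=\sum_{i>j}\omega_i\tau_i,\qquad E_j=\sum_{i>j}\omega_i\tau_iD_{ji}.$$
Then $\bar a=A_0$, $a-\bar a=-E_0$, and $b-\bar b=-\sum_{j\ge1}\omega_j\tau_jE_j$. Since $\omega_j\tau_j=A_{j-1}-A_j$ and $A_m=0$, summation by parts gives
$$(b-\bar b)-\bar a(a-\bar a)=\sum_{j=1}^mA_{j-1}(E_{j-1}-E_j).\tag{14}$$
Because $\sum_{i>j}\omega_i=\omega_j-1$, we have $\tau_jA_{j-1}\ge1$. Furthermore,
$$E_{j-1}-E_j=\omega_j\tau_jD_{j-1,j}+\sum_{i>j}\omega_i\tau_i(D_{j-1,i}-D_{ji}),$$
and $|D_{j-1,i}-D_{ji}|\le D_{j-1,j}$. So for the same reason $\tau_j(E_{j-1}-E_j)\ge D_{j-1,j}\ge0$. The $j$th term of (14) is therefore at least $D_{j-1,j}$. The sum of these numbers bounds every $D_{0j}$, by the triangle inequality. $\square$

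**Theorem 10** *Let $m\ge2$, $g\ge0$, $L\ge1$ be integers and $\varepsilon\le1/4$. The set $\{0,1\}^m\times\mathbb Z^g$ has a rational linear formulation with $e(\varepsilon)\le B^{-L}$ and at most*
$$Cm+(g+2)L$$
*integer variables, where $C$ is an absolute constant. It has $O(m^3+(g+2)L)$ variables and constraints, with integer coefficients of absolute value at most $B$, and can be constructed in time polynomial in $m$, $g$, $L$ and $\log B$. Conversely, every formulation of this set with $e(\varepsilon)\le B^{-L}$ has*
$$k\ge\max\left\{m+g,\ (g+2)\,\frac{L\log B-\log16}{\log(1/\varepsilon)}\right\}.$$

*Proof.* Write the variables as $(y,w)$. A cascade of length $L$ on each $w_i$ takes care of $w$. We treat $y$ in two stages.

First, let $s=\lceil\log_2m\rceil$ and divide the coordinates of $y$ into $\lceil m/s\rceil$ nonempty blocks of size at most $s$. Write each block as a convex combination of its fewer than $2m$ possible 0-1 values, and apply Lemma 8 to the weights with $j=s+4$. This uses $O(s)$ integer variables per block, and $O(m)$ in all. Exact solutions have $y\in\{0,1\}^m$. For every $\varepsilon$-solution there is a $\bar y\in\{0,1\}^m$ with
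$$\sum_j|y_j-\bar y_j|\le m2^{-s-4}\le1/16.\tag{15}$$

Second, add continuous variables $X$ that satisfy (12) and $X_{0j}=2y_j-1$. The label $a$ in (13) has the digits $X_{0j}$. For the $l$th digit of $b$, take the sum of the $X_{ji}$ with $1\le j<i$ and $2m-i-j=l$. Give $a$ an $(m,L)$-chain and $b$ a $(0,L)$-chain. These use at most $4m+2L$ integer variables.

Apply Lemma 9 with $\tau_j=2\bar y_j-1$. Then $D_{0j}=2|y_j-\bar y_j|$, and
$$|X_{ij}-\tau_i\tau_j|=D_{ij}\le D_{0i}+D_{0j}\qquad(i,j\ge1).$$
If $y=\bar y$, this forces $X$ to consist of the actual products, which satisfy (12) and make all chain variables integer. So the exact solutions are the intended ones.

Now consider an $\varepsilon$-solution. The pairs $\{i,j\}$ that occur in any one digit of $b$ are disjoint. By (15), every digit of $a$ and $b$ is therefore within $\sum_jD_{0j}\le1/8$ of its value at the actual products. Thus (11) gives
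$$|a-\bar a|\le\varepsilon2^{-m}B^{-L},\qquad|b-\bar b|\le\varepsilon B^{-L}.$$
Since $|\bar a|<2^m$, Lemma 9 yields $2|y-\bar y|\le2\varepsilon B^{-L}$, which proves the error bound.

There are $O(m^3)$ inequalities (12) and $O(m^2)$ continuous auxiliary variables. Each integer variable is defined by one equation. The labels enter only through their digits, so no coefficient exceeds $B$.

For the converse, we first use the midpoint argument of [11]. The lifts of the $2^{m+g}$ points of $\{0,1\}^{m+g}$ must have $z$-parts that are distinct modulo 2, or else the midpoint of two of these points would be feasible. So $k\ge m+g$. Next, in the proof of Theorem 7 we can take $\Phi_w$ to be the inclusion of $g+2$ coordinates, for which $C_0=2^{g+2}$. Then (10) reads $\varepsilon^k\le(16B^{-L})^{g+2}$, which is the second bound. $\square$

Since $4\le1/\varepsilon\le B^2$, the two lower bounds give $m\le k$ and $(g+2)L\le6k$. The number of integer variables in the construction is therefore optimal up to an absolute constant factor, for all $m,g,L$ and $\varepsilon$ in the theorem. The construction does not depend on the other constraints of a problem, and so it can be attached to any model.

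**Corollary 11** *Suppose $S$ has a rational linear formulation with $m\ge2$ 0-1 variables and $g$ other integer variables, and let $H$ be as in Lemma 1. For $\varepsilon\le1/4$ and $0<\delta<1$, there is a rational linear formulation of $S$ with $e(\varepsilon)\le\delta$ and at most*
$$Cm+(g+2)\left\lceil\frac{\log(H/\delta)}{\log B}\right\rceil$$
*integer variables. Its encoding length is polynomial in that of the original, $\log(H/\delta)$ and $\log(1/\varepsilon)$.*

*Proof.* Replace the integrality conditions with the formulation of Theorem 10, taking the least $L$ for which $B^{-L}\le\delta/H$. Every $\varepsilon$-solution of the new formulation gives a $B^{-L}$-solution of the old one, and Lemma 1 applies. $\square$

### 3.4 Example: Facility Location

In the capacitated facility location model of [7], $y_i\in\{0,1\}$ indicates whether location $i$ is open, and shipments satisfy
$$\sum_{j=1}^nx_{ij}\le C_iy_i,\qquad\sum_{i=1}^mx_{ij}=D_j,\qquad x\ge0.$$
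Assume that the data are rational, that at least three choices of $y$ are feasible, and that $\varepsilon\le1/4$. Let $U=\max_iC_i$, and suppose that no closed facility may ship more than $\delta<U$. Put $L=\lceil\log(U/\delta)/\log B\rceil$. A cascade on each $y_i$ ensures this with $mL$ integer variables, while Theorem 10 ensures it with $O(m)+2L$. Three distinct 0-1 vectors are never collinear, so Theorem 7 gives $c=2$ for this model.

The model can be extended by integer vehicle counts $w_{ij}\ge0$ with $x_{ij}\le K_{ij}w_{ij}$, where $K_{ij}>0$. The feasible assignments $(y,w)$ then have a recession cone of dimension $mn$, and $c=mn+2$. If we add upper bounds on $w$ that leave three choices of $y$ feasible, $c$ returns to 2, and the bounds affect only the additive constant. Upper bounds are often introduced to make a set representable. Here the set is already representable, and they lower the cost of each further digit of accuracy.

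## 4 Conclusion

We have examined what remains of representability when integrality is enforced only up to a tolerance. For cellular sets, the Jeroslow–Lowe class turns out not to depend on the choice of linear constraints or rational data. It is the class of sets that convex formulations can represent stably.

The tolerance also gives a precise sense in which counting differs from disjunction as a modeling idea. General integer variables can reduce the error geometrically, and 0-1 variables cannot. For a rational mixed integer polyhedron, the best formulations need, to leading order, one cascade for each dimension of the recession cone of the integer assignments and at most two for everything else.

We leave four questions open. (a) For a nonconvex finite union of rational polytopes, Theorem 3 and Corollary 11 place the factor $c$ between 1 and 2. What is its exact value? (b) Which sets that are not cellular have stable formulations? (c) For a fixed tolerance, what is the correct base of the logarithm in Theorem 7? (d) Can versions of these constructions help in floating-point solvers, where constraints are also inexact and large values carry their own risks?
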